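# Feedback Removes an Exponential Barrier to Identifying Autoregressive Processes from Compressive Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how long an $n$-dimensional vector autoregressive (VAR) process must be observed, through $m$ linear measurements per step, before its transition matrix can be recovered. The matrix is only assumed to have bounded norm and spectral radius at most one. We first show that the answer is exponential in $n/m$ for random compressive measurements. Neither a designed schedule of projections nor adaptive subsampling improves the exponent by more than a logarithmic factor. We then construct a scheme that chooses each projection from earlier measurements and identifies every such process in polynomial time, even when $m=1$. For small error $\epsilon$ it uses $\tilde{\mathcal O}(n^3/(m^2\epsilon^2))$ time samples, and we prove that every adaptive scheme needs $\Omega(n^3/(m^2\epsilon^2))$.**

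***Index Terms*—system identification, autoregressive processes, compressive measurements, adaptive sensing, minimax theory.**

## I. Introduction

The state $x_t\in\mathbf R^n$ of a VAR process follows

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}\sim\mathcal N(0,Q_w),\qquad x_0=0. \tag{1}$$

Rao, Javidi, Eldar and Goldsmith [1] asked how quickly $A$ can be identified when only an $m$-dimensional projection of each state is available. They assumed a contraction, $\|A\|\le\sigma_{\max}<1$. For both random subsampling and random compression they obtained a sample complexity of $n^3/(m^2\epsilon^2)$, up to a logarithm and a power of $1-\sigma_{\max}$. They noted that the experimenter may control the projections, but analysed only random ones.

Contraction is much stronger than stability. It excludes every system that amplifies a disturbance before damping it, and the companion form of every higher-order autoregression [2]. With complete observations it is unnecessary: under isotropic noise, all matrices of bounded norm and spectral radius at most one are learnable from polynomially many samples [5], [6]. We show that whether this survives compression depends on how the projections are chosen.

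### A. Contribution

We prove an exponential separation between ways of acquiring data. Without feedback, polynomial sample complexity is possible if and only if $m=\Omega(n/\log n)$. Subsampling remains exponentially slow even with feedback. With feedback and general projections, one scalar measurement per step suffices. The rate of [1] is then attained, up to a term of lower order in $1/\epsilon$, with no assumption of contraction, mixing or stationarity. Table I collects the bounds.

| Measurements | Necessary | Sufficient |
|---|---|---|
| Random compressive | $\exp\Omega(n/m)$ | $e^{\mathcal O(n/m)}\,\mathrm{poly}(n/\epsilon)$ |
| Best open-loop design | $\exp\Omega\big(\frac{n/m}{\log(en/m)}\big)$ | as above |
| Adaptive subsampling | $\exp\Omega\big(\frac{n/m}{\log(en/m)}\big)$ | not studied |
| Adaptive compressive | $\Omega\big(\frac{n^3}{m^2\epsilon^2}\big)$ | $\tilde{\mathcal O}\big(\frac{n^3}{m^2\epsilon^2}+\frac{n^4}{m^2\epsilon}\big)$ |

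TABLE I: Time samples for $\|\hat A-A\|\le\epsilon$, for $\epsilon$ below a small constant, when $\rho(A)\le1$, $\|A\|\le2$ and $Q_w=I$. The last upper bound also allows unknown $Q_w$. For $m=1$, its $n^4$ becomes $n^6$.

### B. Related Work

Later work on this observation model uses random missing entries. Dalle and De Castro [3] keep the contraction assumption. Jalali and Willett [2] and Ruwanpathirana, Tyagi and Wang [4] allow $\rho(A)<1$, with bounds polynomial in $\max_{|z|=1}\|(I-zA)^{-1}\|$ and $\sum_t\|A^t\|$ respectively. These quantities can be exponential in $n$, and are infinite at a unit root. Our lower bound shows that an exponential cost is unavoidable for such sampling. Our adaptive bound depends only on the logarithm of $\max_{t\le T}\|A^t\|$.

Tsiamis and Pappas [6] proved exponential lower bounds for fully observed but poorly excited systems, using attenuating chains. We use amplifying chains, in systems that are fully excited. Partially observed systems with known inputs are treated in [7] under conditioning assumptions, and in [8] from several trajectories. Adaptive sensing gives little for the estimation of sparse vectors [9], and a polynomial gain for a principal eigenvector of iid data [10].

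Several of our tools have earlier sources. Debiased back-projection is used for covariance estimation in [11]. Our scheme draws on the determinant argument for least squares [12], multiplicative whitening [13], and Newton steps with randomized curvature estimates [14]. Theorem 2 bounds a Fisher information trace and applies the van Trees inequality [15], as in [16].

Section II defines the model. Section III gives the lower bounds and Section IV the estimators. Complete proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\rho(\cdot)$ for the spectral radius and $\mathbf 1_i$ for the $i$th coordinate vector. Positive constants $c,C$ may change between lines. We use standard properties of nets and of the norms $\psi_1,\psi_2$ [17]. We also use that the singular values of a standard Gaussian $k\times r$ matrix, $k\ge r$, lie in $\sqrt k\pm(\sqrt r+s)$ with probability at least $1-2e^{-s^2/2}$ [18].

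## II. Problem Description

We observe $y_t=M_tx_t$ for $1\le t\le T$, with $M_t\in\mathbf R^{m\times n}$ and $1\le m\le n$. A *scheme* chooses $M_t$ from $y_1,\dots,y_{t-1}$ and a random seed independent of the noise. The estimator sees the seed and all measurements. Only the row space $V_t$ of $M_t$ matters, and in lower bounds we may assume $\dim V_t=m$. We distinguish three kinds of scheme.

1) *Open loop:* $M_t$ depends only on the seed. The *random compressive* scheme of [1] is the case of independent standard Gaussian rows.

2) *Adaptive subsampling:* the rows are coordinate vectors, chosen with feedback.

3) *Adaptive compressive:* the rows are unrestricted.

The class of interest is $\mathcal S(L)=\{A:\rho(A)\le1,\ \|A\|\le L\}$, with $L\ge1$. Split the Schur form of $A$ into its diagonal and nilpotent parts, which have norms at most $1$ and $2L$. As in [6], expanding the power gives

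$$\|A^t\|\le\sum_{i<n}\binom ti(2L)^i\le(1+2tL)^n,\qquad A\in\mathcal S(L). \tag{2}$$

## III. Fundamental Bounds in Estimation

The first theorem covers open-loop and subsampling schemes.

**Theorem 1.** *For each $L>1$ there are $c_L,n_L>0$ with the following property. Put $\Phi=n/m$ for the random compressive scheme, and for any open-loop scheme with $m\ge\sqrt n$. Put $\Phi=(n/m)/\log(en/m)$ for any other open-loop scheme, and for any adaptive subsampling scheme. If $Q_w=I$, $n\ge n_L$ and $T\le e^{c_L\Phi}$, then*

$$\inf_{\hat A}\ \sup_{\rho(A)\le1/2,\ \|A\|\le L}\mathbb P_A\big(\|\hat A-A\|\ge\tfrac15\big)\ge\tfrac12 .$$

Any fixed relaxation of the contraction assumption therefore creates the barrier. It is not caused by slow mixing, since the hard matrices are nilpotent apart from one eigenvalue $1/2$.

The second theorem shows that the rate found in [1] for random projections cannot be improved by feedback.

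**Theorem 2.** *There are absolute constants $b,c>0$ such that, for $Q_w=I$ and every scheme,*

$$\inf_{\hat A}\ \sup_{\|A\|\le1/2}\mathbb P_A\Big(\|\hat A-A\|\ge c\min\Big\{1,\frac nm\sqrt{\frac nT}\Big\}\Big)\ge b .$$

### Proof Outline

For Theorem 1 we embed $k>m$ amplifying chains, each of length about $n/k$, in random directions. They emit $k$ new and exponentially large disturbances per step. We show that no linear combination of the available measurements, across all times, can cancel them. They therefore hide a weak autoregressive mode (Appendix A). For Theorem 2 we differentiate the Kalman filter and find that each step adds only $\mathcal O(m^2)$ to the trace of the Fisher information (Appendix B).

## IV. Achievable Estimation Error Bounds

Assume $\kappa^{-1}I\preceq Q_w\preceq I$, $\|A\|\le L$ with $L\ge2$, and $\max_{0\le t\le T}\|A^t\|\le\Gamma$. Only the bounds $\kappa,L,\Gamma$ are known. For a failure probability $\delta$, put

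$$N=n+\log(T/\delta),\qquad g=\log(TL\Gamma/\delta).$$

Let $\phi_0(\varrho)=\varrho/(1+\varrho)$. For $m\ge2$, set $\phi=\phi_0$ and $\sigma=1/m$. For $m=1$, set $\sigma=14g$ and $\phi(\varrho)=\log\frac{1+\varrho}{1+e^{-\sigma}\varrho}$. In both cases $0\le\phi/m\le\sigma$.

The scheme runs in stages. A stage receives a matrix $B$ with $\|A-B\|\le\beta$ and halves this bound. We start with $B=0$, $\beta=L$, and output $\hat A=B$ once $\beta\le\epsilon$. Write $\beta_+=\max\{\beta,1\}$ and $\beta_-=\min\{\beta,1\}$. For a small absolute constant $c_0$, set

$$\gamma=\frac{c_0}{\kappa n},\quad \nu=c_0\gamma,\quad \theta=\frac{c_0^2\beta_-}{\kappa},\quad J=\Big\lceil\frac{N}{c_0^2\gamma^2}\Big(\frac1{m^2\theta^2}+\frac{g\sigma^2}{\theta}\Big)\Big\rceil,\quad \eta=\frac g{\gamma J}. \tag{3}$$

A stage consists of $J$ blocks of three time steps. It maintains a whitening matrix $R_j\in\mathbf R^{n\times n}$ and a predictor $W_j\in\mathbf R^{2n\times n}$, starting from $R_0=e^{-2g}I$ and $W_0=0$. If block $j$ occupies times $t,t+1,t+2$, define

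$$p_j=x_t,\qquad q_j=\sqrt\nu\begin{bmatrix}x_{t+1}\\ (x_{t+2}-Bx_{t+1})/\beta_+\end{bmatrix},\qquad \xi_j=\begin{bmatrix}\zeta_j\\ r_j\end{bmatrix}=\begin{bmatrix}R_j^{-1}p_j\\ q_j-W_jp_j\end{bmatrix}.$$

Draw a standard Gaussian $G_j\in\mathbf R^{m\times3n}$. The vector $G_j\xi_j$ equals $M_tx_t+M_{t+1}x_{t+1}+M_{t+2}x_{t+2}$ for three $m\times n$ matrices known before time $t$. We measure with these matrices and form

$$s_j=\frac{G_j^\intercal G_j\xi_j}{|G_j\xi_j|},\qquad Z_j=\frac1m\,\phi\Big(\frac{|G_j\xi_j|^2}m\Big)(s_js_j^\intercal-I). \tag{4}$$

With superscripts denoting blocks, the update is

$$F_j=I+\tfrac\eta2Z_j^{\zeta\zeta},\qquad R_{j+1}=e^{-\eta\gamma}R_jF_j,\qquad W_{j+1}=W_j+\eta Z_j^{r\zeta}(R_jF_j)^{-1}. \tag{5}$$

Let $Z_j^0$ be (4) with $\phi_0$ in place of $\phi$. Partition $\hat S=J^{-1}\sum_j(Z_j^0)^{rr}$ into $n\times n$ blocks. The stage returns $B+\beta_+\hat S_{21}\hat S_{11}^{-1}$.

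The predictor cancels the large part of the state before it is mixed into a measurement. The residual is then essentially noise, and its covariance reveals $A-B$.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$. Put $g_m=g$ for $m\ge2$ and $g_1=g^3$. There is an absolute constant $C$ such that, if*

$$T\ge C\kappa^4\,\frac{n^2N}{m^2}\Big(\frac1{\epsilon^2}+\frac{g_m}{\epsilon}+g_m\log L\Big), \tag{6}$$

*then the scheme stops by time $T$ and $\|\hat A-A\|\le\epsilon$ with probability at least $1-\delta$. It uses $\mathcal O(n^3)$ real arithmetic operations per step.*

By (2), we can take $g=\mathcal O(n\log(TL/\delta))$ on all of $\mathcal S(L)$, including Jordan blocks on the unit circle. This gives the last row of Table I. The first term of (6) dominates when $\epsilon\le1/g_m$. For fixed $\kappa$ it then matches Theorem 2 up to the factor $N/n$, which is bounded whenever $\log(T/\delta)=\mathcal O(n)$.

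The last theorem shows that the exponent $n/m$ in Theorem 1 has the right order.

**Theorem 4.** *Let $Q_w=I$, $n\ge8$, $L\ge2$ and $\epsilon\in(0,1)$. If $T\ge(nL^{n/m}/\epsilon)^C$, with $C$ absolute, then some estimator based on random compressive measurements satisfies $\|\hat A-A\|\le\epsilon$ with probability at least $0.9$ for every $A\in\mathcal S(L)$.*

Theorems 1 and 4 together give the threshold $m\asymp n/\log n$ stated in Section I.

## V. Conclusion

For strict contractions with a fixed margin, subsampling, random compression and adaptive compression have essentially the same sample complexity. For general stable systems the first two are exponentially slow when $m$ is small, while the third retains the optimal rate.

Some questions remain. For arbitrary open-loop designs with $m<\sqrt n$, our exponents differ by a logarithm. We have not shown that the lower-order terms or the power of $\kappa$ in (6) are optimal. As in [1], measurements are exact, and sensor noise is not covered.

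## Appendix A: Proof of Theorem 1

Assume $L\le2$ and put $\ell=\sqrt L$. Constants here may depend on $L$, and $n$ is large. Until the last paragraph, assume $T>\sqrt n$.

**1) The hard family.** With $C_1$ large, choose $k$ as follows.

- (a) Adaptive subsampling: $k=\lceil C_1m\log(en/m)\rceil$.
- (b) Open loop with $m\ge\sqrt n$: $k=\lceil C_1m\rceil$.
- (c) Random compressive: $k=48m$.
- (d) Open loop with $m<\sqrt n$: $k=mq$, where $q=\lceil\log_2n\rceil+1$.

Let $d=\lfloor c_1n/k\rfloor$ with $c_1$ small. In each case $\Phi\le Cn/k$, so a small enough $c_L$ ensures $T^{100}\le\ell^d$. Also $m(2d+1)\le n$.

Let $U=[U_0,\dots,U_d]$ have independent standard Gaussian $n\times k$ blocks. With probability at least $0.99$, its singular values lie in $[\sqrt n/2,2\sqrt n]$ and have ratio at most $\ell$. Call such a $U$ *regular*. Define

$$A_0U_j=\ell U_{j-1}\ \ (1\le j\le d),\qquad A_0U_0=0,\qquad A_0=0\text{ on }\mathrm{range}(U)^\perp .$$

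For a unit vector $v\perp\mathrm{range}(U)$, let $A_v=A_0+\frac12vv^\intercal$. If $U$ is regular, then $\|A_v\|\le L$ and $\rho(A_v)=1/2$.

**2) The chains cannot be cancelled.** Fix $2d<t\le T$. Let $\mathcal W=\{s:|s-t|\le d\}$ and $\alpha_s=\ell^{-|s-t|/2}$. Put $V_s=\{0\}$ for $s>T$. For $f\in\prod_{s\in\mathcal W}V_s$, extended by zero, define

$$(H_tf)_s=\sum_{j=0}^dh_{s,j}U_j^\intercal f_{s-j},\qquad h_{s,j}=\ell^{-j}\frac{\alpha_s}{\alpha_{s-j}},\qquad t-d\le s\le t+2d .$$

Note that $\ell^{-3j/2}\le h_{s,j}\le\ell^{-j/2}$.

**Lemma 1.** *With probability at least $0.9$ over $U$ and the seed, $U$ is regular and $\sigma_{\min}(H_t)\ge\ell^{-d/4}$ for all $t$ and all sequences $(V_s)$ that the scheme can produce with that seed.*

*Proof. Cases (a) and (b).* Given the seed, every $V_s$ belongs to a fixed list of at most $\binom nm$ subspaces in (a), or $T\le e^m$ subspaces in (b). Apply the Gaussian singular value bound to $[U_0^\intercal,\dots,U_d^\intercal]$ on subspaces of dimension at most $2m$. Take a union bound over pairs of listed subspaces and pairs of indices. For $C_1$ large this gives, with probability at least $0.99$,

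$$\big|k^{-1}\langle U_i^\intercal a,U_j^\intercal b\rangle-\mathbf 1(i=j)\langle a,b\rangle\big|\le\delta_0|a||b|,\qquad \delta_0=\tfrac12(1-\ell^{-1/2})^2,$$

for all $i,j$ and all $a,b$ in listed subspaces. Hence

$$|(H_tf)_s|^2\ge k|f_s|^2-k\delta_0\Big(\sum_j\ell^{-j/2}|f_{s-j}|\Big)^2.$$

Young's convolution inequality gives $|H_tf|^2\ge k|f|^2/2$.

*Case (c).* Fix a regular $U$ and express $f_s$ in the Gaussian rows of $M_s$. Then $H_t$ is a matrix with at most $m(2d+1)$ columns. The column for a row $a$ of $M_s$ has the entry $h_{s+j,j}U_j^\intercal a$ in block $s+j$.

The blocks with $0\le j\le d/12$ contain more than $4md$ coordinates. So they support a unit vector $z$ that is orthogonal to all other columns and independent of $a$. Its inner product with the given column is $\langle a,\sum_jh_{s+j,j}U_jz_{s+j}\rangle$. This is conditionally Gaussian with standard deviation at least $\ell^{-d/8}$.

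There are at most $nT\le T^3$ choices of $t$ and column. So, except with probability $1/T$, every column has distance at least $\ell^{-d/8}T^{-4}$ from the span of the others. Also $\max_s\|M_s\|\le3\sqrt n$ with probability at least $0.99$. Thus $\sigma_{\min}(H_t)\ge\ell^{-d/8}T^{-4}/(3n)\ge\ell^{-d/4}$.

*Case (d).* Fix the seed and $t$. Split the columns of each $U_j$ into $q$ groups of $m$. This writes $H_t$ as a stack of independent operators $H^1,\dots,H^q$.

Let $\mathcal N_0$ be the domain of $H_t$. If $\mathcal N_{i-1}$ has dimension $r\ge1$, let $\pi_i$ be the geometric mean of the singular values of $H^i$ on $\mathcal N_{i-1}$. Let $\mathcal N_i$ be spanned by the right singular vectors of the smallest $\lfloor r/2\rfloor$ of them. If $r=0$, put $\pi_i=1$ and $\mathcal N_i=\{0\}$. Then $\mathcal N_q=\{0\}$.

For regular $U$ we have $\|H_t\|\le C\sqrt n\le n$. So the largest $\lceil r/2\rceil$ singular values above are at least $\pi_i^2/n$. Write $d_i=\mathrm{dist}(f,\mathcal N_i)$. Projecting $f$ onto $\mathcal N_{i-1}$ gives $d_i\le d_{i-1}+n\pi_i^{-2}(|H_tf|+nd_{i-1})$, and hence

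$$|H_tf|+nd_i\le2n^2\pi_i^{-2}\,(|H_tf|+nd_{i-1}).$$

Since $d_0=0$ and $d_q=|f|$, we get $\sigma_{\min}(H_t)\ge\prod_i\pi_i^2/(2n^2)$.

To bound $\pi_i$, condition on $H^1,\dots,H^{i-1}$. Let $\lambda$ be the Frobenius norm of the $i$th group of $U_0$. It has density at most one, and $H^i=H'+\lambda D$ with $(H',D)$ independent of $\lambda$ and $D$ block diagonal. The quantity $\pi_i^{2r}$ is a polynomial in $\lambda$ of degree $2r$, with leading coefficient at least $\sigma_{\min}(D)^{2r}$. Factor it over its complex roots $z$ and apply the AM–GM inequality:

$$\pi_i^{-1/2}\le\sigma_{\min}(D)^{-1/2}\,\frac1{2r}\sum_z|\lambda-z|^{-1/2}.$$

Each $|\lambda-z|^{-1/2}$ has mean at most $5$ over $\lambda$.

Each block of $\lambda D$ is a standard Gaussian $m\times m$ matrix. Its $\sigma_{\min}^{-1/2}$ is at most the sum, over columns, of the distance to the span of the other columns raised to the power $-1/2$. These distances are distributed as $|\mathcal N(0,1)|$. Hence $\mathbb E\,\sigma_{\min}(\lambda D)^{-1/2}\le Cn$. Since $\mathbb E\lambda^{-1/2}\ge n^{-1/2}$, the conditional mean of $\pi_i^{-1/2}$ is at most $Cn^{3/2}\le n^2$.

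By Markov's inequality, $\prod_i\pi_i^{-1/2}\le T^2n^{2q}$ for all $t$, except with probability $1/T$. So $\sigma_{\min}(H_t)\ge T^{-8}n^{-11q}$. This exceeds $\ell^{-d/4}$ because $d\ge c\sqrt n/\log n$. ∎

**3) Variance of linear statistics.** Fix $U$ and the seed as in Lemma 1. Take $f_t\in V_t$ for $1\le t\le T$, with $f_t=0$ otherwise. Under $A_0$, the variance of $\sum_t\langle f_t,x_t\rangle$ is

$$\mathsf v(f)^2=\sum_{s\ge0}|u_s|^2,\qquad u_s=\sum_{i\ge0}(A_0^\intercal)^if_{s+1+i}.$$

From $f_{s+1}=u_s-A_0^\intercal u_{s+1}$ we get $|f|\le3\mathsf v(f)$. For $t>2d$, let $\tilde f_s=\alpha_sf_s\mathbf 1(s\in\mathcal W)$. Since $A_0^iU_d=\ell^iU_{d-i}$ for $i\le d$,

$$(H_t\tilde f)_s=\alpha_s\ell^{-d}U_d^\intercal u_{s-d-1}-\sum_{j:\,s-j\notin\mathcal W}h_{s,j}\alpha_{s-j}U_j^\intercal f_{s-j}.$$

Both terms have norm at most $C\sqrt n\,\ell^{-d/2}\mathsf v(f)$. Lemma 1 therefore gives

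$$|f_t|\le|\tilde f|\le Cn\,\ell^{-d/4}\,\mathsf v(f),\qquad t>2d. \tag{7}$$

**4) Divergence.** Under both $A_v$ and $A_0$, the trajectory projected onto $v^\perp$ has the same law and is independent of $(\langle v,x_t\rangle)_t$. The latter sequence has covariance at least $\frac49I$ and variances at most $\frac43$. So in both cases we may write $x_t=x_t^*+\varsigma_tv$, with $\varsigma$ independent of $x^*$ and $\mathbb E\varsigma_t^2\le1$. Here $x^*$ has the same Gaussian law in both cases, and its $v$-component is white with variance $\frac49$. In particular $\mathrm{Var}\sum_t\langle f_t,x_t^*\rangle\ge\frac49\mathsf v(f)^2$.

For fixed shifts $\varsigma,\varsigma'$ and a fixed design, the KL divergence between the two laws of the measurements is

$$\frac12\sup_{f_t\in V_t}\frac{\big(\sum_t(\varsigma_t-\varsigma_t')\langle f_t,v\rangle\big)^2}{\mathrm{Var}\sum_t\langle f_t,x_t^*\rangle}\le C\sum_{t\le2d}(\varsigma_t-\varsigma_t')^2+Cn^2T\ell^{-d/2}|\varsigma-\varsigma'|^2 ,$$

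by (7). The same bound holds with feedback. Given the past, $y_t$ has the law it would have if the realized matrices had been fixed in advance. For a shift of the mean, the conditional divergences depend on the data only through those matrices. Along each transcript they therefore sum to the fixed-design divergence.

Averaging over the shifts and using joint convexity gives $D_{KL}(\mathbb P_{A_v}\|\mathbb P_{A_0})\le Cd\le Cc_1n$.

Choose $e^{cn}$ unit vectors in $\mathrm{range}(U)^\perp$ with pairwise inner products at most $1/2$ in absolute value. The corresponding $A_v$ are at mutual distance at least $\sqrt3/4>2/5$. By Fano's inequality, any estimator errs by at least $1/5$ with average probability at least $1-(Cc_1n+\log2)/(cn)\ge0.9$. Averaging over regular $U$ and the seed proves the theorem.

If $T\le\sqrt n$, take $A_0=0$. Even the full trajectory then has divergence at most $T$, and the same application of Fano's inequality suffices. ∎

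## Appendix B: Proof of Theorem 2

Fix the seed and take the rows of $M_t$ orthonormal. Given the past, $x_t\sim\mathcal N(\mu_t,P_t)$, with $\mu_1=0$ and $P_1=I$. Put

$$S_t=M_tP_tM_t^\intercal,\quad K_t=P_tM_t^\intercal S_t^{-1},\quad \Pi_t=I-K_tM_t,\quad \iota_t=y_t-M_t\mu_t .$$

The Kalman recursion is

$$\mu_t^+=\mu_t+K_t\iota_t,\quad P_t^+=\Pi_tP_t,\quad \mu_{t+1}=A\mu_t^+,\quad P_{t+1}=AP_t^+A^\intercal+I .$$

For $\|A\|\le1/2$ we have $I\preceq P_t\preceq\frac43I$. As $P_t^{-1/2}\Pi_tP_t^{1/2}$ is an orthogonal projection, $\|\Pi_t\|^2\le\frac43$.

Let a dot denote the derivative in $A$ along a direction of unit Frobenius norm, with the data fixed. Then $\dot P_t^+=\Pi_t\dot P_t\Pi_t^\intercal$ and $\dot\mu_t^+=\Pi_t(\dot\mu_t+\dot P_tM_t^\intercal S_t^{-1}\iota_t)$. It follows that $\|\dot P_{t+1}\|\le\frac43+\frac13\|\dot P_t\|$, so $\|\dot P_t\|\le2$. Moreover,

$$|\dot\mu_{t+1}|\le|\mu_t^+|+0.6(|\dot\mu_t|+2|\iota_t|),\qquad |\mu_t^+|\le\tfrac12|\mu_{t-1}^+|+\tfrac43|\iota_t| .$$

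Since $\mathbb E|\iota_t|^2\le4m/3$, we obtain $\mathbb E\sup|\dot\mu_t|^2\le Cm$, where the supremum is over directions.

In each direction, step $t$ contributes at most $\mathbb E[|M_t\dot\mu_t|^2+\frac12\|M_t\dot P_tM_t^\intercal\|_F^2]$ to the Fisher information. Each of these $m+m^2$ entries is a linear functional of the direction. The sum of its squares over an orthonormal basis equals its squared supremum. So the Fisher information $\mathcal I(A)$ has trace at most $CTm^2$.

Let $r=\frac12\min\{1,\sqrt{n^3/(m^2T)}\}$ and $s=r/(8\sqrt n)$. Take the prior proportional to $\psi^2$, where

$$\psi(A)=e^{-\|A\|_F^2/4s^2}\min\{1,(2-2\|A\|/r)_+\}.$$

It is supported on $\|A\|\le r$. A matrix with iid $\mathcal N(0,s^2)$ entries has norm at most $r/2$ with probability at least $1/2$. So the prior information is $\mathcal I_0=4\int|\nabla\psi|^2/\int\psi^2\le Cn^3/r^2$. The van Trees inequality [15] in dimension $n^2$ gives

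$$\mathbb E\|\hat A-A\|_F^2\ge\frac{n^4}{\mathbb E\,\mathrm{tr}\,\mathcal I(A)+\mathcal I_0}\ge cnr^2 .$$

Hence $\mathbb E\|\hat A-A\|^2\ge cr^2$. Projecting $\hat A$ onto the operator-norm ball of radius $r$ at most doubles the error and bounds it by $2r$. The moment bound for the projected estimator then gives the stated probability bound. ∎

## Appendix C: Proof of Theorem 3

Summing $3J$ over $\beta=L,L/2,\dots$ shows that the stages fit in time $T$ under (6). In particular $n,1/\gamma,1/\theta\le T\le e^g$. Since $\mathbb E\sum_t|x_t|^2\le nT^2\Gamma^2$, we have $\max_t|x_t|\le e^{2g}$ except with probability $\delta/16$.

We show that a stage halves the error, given that the earlier stages did. Below, $c$ and $C$ are absolute and **independent of $c_0$**, which is fixed last.

Put $\Delta=(A-B)/\beta_+$, so that $\|\Delta\|\le\beta_-$. Then $q_j=W^*p_j+e_j$, where

$$W^*=\sqrt\nu\begin{bmatrix}A\\ \Delta A\end{bmatrix},\qquad e_j=\sqrt\nu\begin{bmatrix}w_t\\ \Delta w_t+w_{t+1}/\beta_+\end{bmatrix}\sim\mathcal N(0,\Sigma).$$

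Here $\|W^*\|\le L$, $\|\Sigma\|\le3\nu$, $\Sigma_{11}=\nu Q_w$ and $\Sigma_{21}=\nu\Delta Q_w$.

Let $\mathbb E_j$ condition on the states up to $p_j$ and on all earlier Gaussian matrices. Call a quantity *predictable* if it is determined by this information. The noise $e_j$ is independent of it. Define

$$\Theta_j=(W^*-W_j)R_j,\qquad \mu_j=\Theta_j\zeta_j,\qquad\text{so that } r_j=\mu_j+e_j.$$

Since $Z_j\succeq-\sigma I$ and $\eta\sigma\le1$, we have $F_j\succeq I/2$, so (5) is well defined.

**1) The mean of the statistic.** Drop the index $j$ and put $\hat\xi=\xi/|\xi|$. By rotation invariance, jointly in distribution,

$$|G\xi|^2=mX|\xi|^2,\qquad s=\sqrt{mX}\,\hat\xi+(I-\hat\xi\hat\xi^\intercal)h,$$

where $mX\sim\chi^2_m$ and $h\sim\mathcal N(0,I)$ are independent of each other and of $\xi$. Using $\mathbb E[(X-1)f(X)]=\frac2m\mathbb E[Xf'(X)]$, we find

$$\mathbb E[Z\mid\xi]=\omega(|\xi|^2)\,\xi\xi^\intercal,\qquad \omega(\varrho)=\Big(1-\frac1m\Big)\frac{\mathbb E\phi(\varrho X)}\varrho+\frac2m\mathbb E[X\phi'(\varrho X)].$$

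For $\phi_0$ this weight is

$$\omega_0(\varrho)=\mathbb E\Big[\frac{(1-1/m)X}{1+\varrho X}+\frac{2X/m}{(1+\varrho X)^2}\Big],$$

and for $m=1$ it is $\omega(\varrho)=2\,\mathbb E\big[\frac X{1+\varrho X}-\frac X{e^\sigma+\varrho X}\big]$.

The inequalities $\min\{X,1\}\le\frac{(1+\varrho)X}{1+\varrho X}\le1+X$ now give

$$|\omega^{(i)}(\varrho)|,\ |\omega_0^{(i)}(\varrho)|\le\frac C{(1+\varrho)^{i+1}}\quad(i=0,1,2),\qquad \frac c{(1+\varrho)^2}\le\omega_0(\varrho)\le2\omega(\varrho), \tag{8}$$

$$\omega(\varrho)\ge\frac c{1+\varrho}\qquad\text{if } m\ge2\text{ or }\varrho\le e^{14g}. \tag{9}$$

Write $\bar Z_j=\mathbb E_jZ_j\succeq0$ and $\bar\omega_j=\mathbb E_j\omega(|\xi_j|^2)$.

**2) Concentration.** The following bound does not depend on the size of the state.

**Lemma 2.** *For predictable $a,b$ of norm at most $2$ and $|\lambda|\le c/\sigma$,*

$$\log\mathbb E_j\,e^{\lambda a^\intercal(Z_j-\bar Z_j)b}\le C\lambda^2\sigma\,\mathcal V_j(a,b),\qquad \mathcal V_j(a,b)=\sigma|a|^2|b|^2+|b|^2a^\intercal\bar Z_ja+|a|^2b^\intercal\bar Z_jb .$$

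*The same holds for $Z_j^0$, with $1/m$ in place of $\sigma$.*

*Proof.* Write $Z=zz^\intercal-(\phi/m)I$ with $z=\sqrt{\phi/m}\,s$. Let $\bar z=\mathbb E_jz$ and $\tilde z=z-\bar z$. We claim that $\|\langle a,\tilde z\rangle\|_{\psi_2}\le C\sqrt\sigma|a|$.

For $m=1$ this follows from $|\langle a,z\rangle|\le\sqrt\sigma|Ga|$. For $m\ge2$, let $f(\xi)=\xi/\sqrt{1+|\xi|^2}$. Then

$$z=f(\xi)+\big[\sqrt Xf(\sqrt X\xi)-f(\xi)\big]+\sqrt{\phi/m}\,(I-\hat\xi\hat\xi^\intercal)h .$$

The map $f$ is $1$-Lipschitz, and $\xi$ is conditionally Gaussian with covariance of norm at most $3\nu\le1/m$. Gaussian concentration handles the first term. The bracket has norm at most $2|\sqrt X-1|$, whose $\psi_2$ norm is at most $C/\sqrt m$. The last term is conditionally Gaussian with covariance at most $I/m$. This proves the claim.

Now $a^\intercal(Z-\bar Z)b$ equals $\langle a,\bar z\rangle\langle b,\tilde z\rangle+\langle b,\bar z\rangle\langle a,\tilde z\rangle$ plus a centred variable of $\psi_1$ norm at most $C\sigma|a||b|$. Apply Hölder's inequality and use $\bar z\bar z^\intercal\preceq\mathbb E_jzz^\intercal\preceq\bar Z+\sigma I$. ∎

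The associated exponential supermartingale gives, for an interval $\mathcal J$ of blocks and $0<\lambda\le c/\sigma$,

$$\Big|\sum_{j\in\mathcal J}a_j^\intercal(Z_j-\bar Z_j)b_j\Big|\le C\lambda\sigma\sum_{j\in\mathcal J}\mathcal V_j(a_j,b_j)+\frac{CN}\lambda . \tag{10}$$

Over all stages we use (10) at most $CT^39^{2n}$ times. With the last constant large, all these instances hold except with probability $\delta/4$.

Since $|s_j|^2\sim\chi^2_{m+3n-1}$, we may also assume that all eigenvalues of every $Z_j$ lie in $[-\sigma,C\sigma N]$, at a further cost of $\delta/4$. Consequently

$$Z_j^2\preceq C\sigma N(Z_j+2\sigma I),\quad\text{and likewise for }Z_j^{\zeta\zeta}. \tag{11}$$

In Steps 3 and 4 take $\lambda=c_0\gamma/\sigma^2$. By (3),

$$\gamma\le\sigma,\qquad \frac N\lambda\le\frac{c_0\theta}\eta,\qquad \eta\sigma N\le\frac{c_0^2\theta\gamma}\sigma,\qquad \eta\gamma J=g. \tag{12}$$

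**3) The predictor stays accurate in whitened coordinates.** We prove that

$$\max_{j\le J}\|\Theta_j\|^2\le\theta,\qquad \Big\|\frac1J\sum_j\bar\omega_j\mu_j\mu_j^\intercal\Big\|\le C\theta\gamma . \tag{13}$$

Initially $\|\Theta_0\|^2\le e^{-2g}\le\theta/4$. Let $\tau$ be the first index with $\|\Theta_\tau\|^2>\theta$, or $J$ if there is none. Fix $u$ in a $1/4$-net of the unit sphere of $\mathbf R^{2n}$. Put

$$\vartheta_j=\Theta_j^\intercal u,\qquad a_j=(\vartheta_j/2,-u),\qquad b_j=(\vartheta_j,0),\qquad h_j=\bar\omega_j\langle u,\mu_j\rangle^2 ,$$

with $a_j=b_j=0$ for $j\ge\tau$. By (5), $\Theta_{j+1}=e^{-\eta\gamma}(\Theta_jF_j-\eta Z_j^{r\zeta})$. So for $j<\tau$,

$$(1+2\eta\gamma)|\vartheta_{j+1}|^2\le|\vartheta_j|^2+2\eta\,b_j^\intercal Z_ja_j+\eta^2|Z_ja_j|^2. \tag{14}$$

We have $\langle b_j,\xi_j\rangle=\langle u,\mu_j\rangle$ and $\langle a_j,\xi_j\rangle=-\frac12\langle u,\mu_j\rangle-\langle u,e_j\rangle$. The weight $\omega$ depends on $e_j$, so the cross term needs a bound.

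Let $\psi(r)=\omega(|\zeta_j|^2+|r|^2)$. Gaussian integration by parts gives $\mathbb E_j[\omega e_j]=\Sigma\,\mathbb E_j\nabla\psi(\mu_j+e_j)$. By symmetry $\mathbb E_j\nabla\psi(e_j)=0$, and by (8) $\|\nabla^2\psi\|\le C(1+|\zeta_j|^2)^{-2}$. As $|\mu_j|^2\le\theta|\zeta_j|^2$, we get $|\mu_j|\,|\mathbb E_j[\omega e_j]|\le C\nu\theta$. Therefore

$$b_j^\intercal\bar Z_jb_j=h_j,\qquad a_j^\intercal\bar Z_ja_j\le h_j+C\nu,\qquad b_j^\intercal\bar Z_ja_j\le-\tfrac12h_j+C\nu\theta .$$

Take $i<k\le\tau$ and sum over $i\le j<k$. Write $H=\sum h_j$ and $\mathcal E=H+\gamma\theta(k-i)+\theta/\eta$. By (10) and (12),

$$\sum b_j^\intercal Z_ja_j\le-\tfrac12H+Cc_0\mathcal E,\qquad \sum a_j^\intercal Z_ja_j\le C\big(H+\gamma(k-i)+\theta/\eta\big).$$

The second bound, with (11) and (12), gives $\eta\sum|Z_ja_j|^2\le Cc_0\mathcal E$. For small $c_0$, summing (14) yields

$$|\vartheta_k|^2-|\vartheta_i|^2+2\eta\gamma\sum_{i<j\le k}|\vartheta_j|^2+\frac\eta2H\le Cc_0\theta\big(1+\eta\gamma(k-i)\big). \tag{15}$$

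Suppose $\|\Theta_\tau\|^2>\theta$. Then $|\vartheta_\tau|^2>9\theta/16$ for some $u$ in the net. Take $k=\tau$, and let $i$ be the last earlier index with $|\vartheta_i|^2\le\theta/4$. The left side of (15) is at least $\frac\theta4(1+\eta\gamma(k-i))$, which is a contradiction. This proves the first part of (13). The second follows from (15) with $i=0$, $k=J$ and the net bound for symmetric matrices.

**4) Most whitened states are small.** Put $Y_j=F_j-I\succeq-I/2$. For predictable $v_j\in\mathbf R^n$ with $|v_j|\le1$, let $D=\eta\sum_{j<k}\bar\omega_j\langle v_j,\zeta_j\rangle^2$. By (10)–(12), for every $k\le J$,

$$\Big|2\sum_{j<k}v_j^\intercal Y_jv_j-D\Big|+\sum_{j<k}v_j^\intercal Y_j^2v_j\le Cc_0(D+g). \tag{16}$$

We apply this in three ways, for each $i\le n$.

First, let $l_j=R_j^\intercal\mathbf 1_i$ and $v_j=l_j/\sqrt{|l_j|^2+e^{6g}}$. Since $\langle l_j,\zeta_j\rangle=\langle\mathbf 1_i,p_j\rangle$, we have $D\le C\eta Je^{-2g}\le Cg$. The increment of $\log(|l_j|^2+e^{6g})$ is at most $v_j^\intercal(2Y_j+Y_j^2)v_j$. So $|l_J|\le e^{Cg}$, and Hadamard's inequality gives $\log\det R_J\le Cng$.

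Second, let $v_j=\mathbf 1_i$ and sum over $i$. As $\log\det F_j\ge\mathrm{tr}(Y_j-Y_j^2)$, we get $\log\det R_J\ge\frac\eta4\sum_j\bar\omega_j|\zeta_j|^2-Cng$. Comparing the two bounds,

$$\frac1J\sum_j\bar\omega_j|\zeta_j|^2\le Cn\gamma\le Cc_0. \tag{17}$$

Third, let $v_j$ be the unit vector along $R_j^{-1}\mathbf 1_i$. Since $F_j^{-2}\preceq I-2Y_j+8Y_j^2$,

$$\log|R_k^{-1}\mathbf 1_i|^2\le6g-D+Cc_0(D+g)\le7g .$$

Hence $|\zeta_k|^2\le ne^{11g}\le e^{12g}$ for all $k$.

With conditional probability at least $1/2$ we have $|e_j|\le1$, and then $|\xi_j|^2\le3|\zeta_j|^2+2\le e^{14g}$. By (9), $\bar\omega_j\ge c/(1+|\zeta_j|^2)$. For small $c_0$, (17) now shows that $|\zeta_j|\le1$ in at least half of the blocks.

**5) Recovering $\Delta$.** The formula for $\omega_0$ shows that $\omega_0(\varrho)=\int_0^\infty e^{-\alpha\varrho/2}\pi(d\alpha)$ for a positive measure $\pi$. Put

$$\pi_j(d\alpha)=\mathbb E_j[e^{-\alpha|\xi_j|^2/2}]\,\pi(d\alpha),\qquad K_\alpha=(I+\alpha\Sigma)^{-1}.$$

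Tilting $\mathcal N(\mu,\Sigma)$ by $e^{-\alpha|r|^2/2}$ gives $\mathcal N(K_\alpha\mu,K_\alpha\Sigma)$. Thus

$$\mathbb E_j(Z_j^0)^{rr}=\int\big(K_\alpha\Sigma+K_\alpha\mu_j\mu_j^\intercal K_\alpha\big)\,\pi_j(d\alpha). \tag{18}$$

By (8), $\int\alpha^i\,d\pi_j\le C(1+|\zeta_j|^2)^{-i-1}$ for $i=0,1,2$. The mass of $\pi_j$ is at most $2\bar\omega_j$, and it is at least $c$ when $|\zeta_j|\le1$. By Step 4, the average $\bar\pi=J^{-1}\sum_j\pi_j$ has mass $\varpi\in[c,C]$.

Since $|K_\alpha\mu_j-\mu_j|\le3\alpha\nu|\mu_j|$, (13) shows that the second term of (18), averaged over $j$, has norm at most $C\theta\gamma$. The average of all of (18) therefore has norm at most $C\gamma$. Apply (10) to $Z^0$, with $\lambda=\theta\gamma m^2$ and $a_j=b_j=(0,u)$ for $u$ in the net. Since $J\ge N/(m\theta\gamma)^2$,

$$\Big\|\hat S-\int K_\alpha\Sigma\,\bar\pi(d\alpha)\Big\|\le C\theta\gamma .$$

Let $\Sigma^\circ$ be the block diagonal part of $\Sigma$, and let $K_\alpha^\circ=(I+\alpha\Sigma^\circ)^{-1}$. Then

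$$K_\alpha\Sigma-K_\alpha^\circ\Sigma^\circ=K_\alpha(\Sigma-\Sigma^\circ)K_\alpha^\circ,$$

which is within $C\alpha\nu^2\beta_-$ of $\Sigma-\Sigma^\circ$. Also $\|K_\alpha\Sigma-\Sigma\|\le C\alpha\nu^2$. Consequently

$$\|\hat S_{11}-\varpi\nu Q_w\|\le C(\nu^2+\theta\gamma),\qquad \|\hat S_{21}-\varpi\nu\Delta Q_w\|\le C(\nu^2\beta_-+\theta\gamma).$$

By (3), $\nu\le c_0/\kappa$ and $\theta\gamma=c_0\nu\beta_-/\kappa$. So $\hat S_{11}\succeq(c\nu/\kappa)I$ and $\|\hat S_{21}-\Delta\hat S_{11}\|\le Cc_0\nu\beta_-/\kappa$. For small $c_0$,

$$\|\hat S_{21}\hat S_{11}^{-1}-\Delta\|\le\beta_-/2 .$$

The output of the stage is thus within $\beta_+\beta_-/2=\beta/2$ of $A$. Induction over the stages completes the proof. ∎

## Appendix D: Proof of Theorem 4

Let $K=\lceil2n/m\rceil$ and $D=L^{K+2}$. Divide time into periods of $K$ *tracking* steps followed by two *test* steps. Orthonormalize the rows at tracking steps. From test steps $t,t+1$, keep only the scalar $\langle h,(x_t,x_{t+1})\rangle$, where $h\sim\mathcal N(0,I_{2n})$ consists of the first rows of $M_t$ and $M_{t+1}$.

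Let $\mathcal A\subset\mathcal S(L)$ be an operator-norm net of mesh $\epsilon/(20nT(1+2TL)^n)$, with $\log|\mathcal A|\le Cn^3\log(TL/\epsilon)$. The estimator maximizes the likelihood of the retained data over $\mathcal A$.

The divergence between the trajectories under $A$ and $A'$ is $\frac12\sum_t\mathbb E|(A-A')x_t|^2$. By (2) and Pinsker's inequality, replacing $A$ by its nearest net point costs at most $1/40$ in total variation. We therefore assume $A\in\mathcal A$ and aim for error $\epsilon/2$.

**1) Tracking.** For a period starting at $t$, let $O$ stack the matrices $M_{t+i}A^i$ for $0\le i<K$. For $a\le1/4$, call the period *good* if every unit $x$ with $|A^{K+2}x|>1/2$ has $|Ox|\ge a$.

Take a net of the sphere of mesh $a/D$. In a bad period, some net point satisfies $|A^ix|\ge1/(4D)$ and $|M_{t+i}A^ix|\le2a$ for all $i<K$. A random $m$-dimensional projection of a unit vector has length at most $s$ with probability at most $(C\sqrt n\,s)^m$. So a period is bad with probability at most

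$$(3D/a)^n(C\sqrt nDa)^{2n}=(C'nD^3a)^n .$$

With $a=(100T)^{-1/n}/(C'nD^3)$, all periods are good with probability at least $0.99$. Fix such tracking matrices.

In a good period, $|A^{K+2}x|^2\le\frac14|x|^2+(D/a)^2|Ox|^2$ for all $x$. So $A^{K+2}=\frac12E_1+(D/a)E_2O$ for some $E_1,E_2$ of norm at most one.

Update a state estimate once per period by $\hat x\mapsto\frac12E_1\hat x+(D/a)E_2\mathbf y$, where $\mathbf y$ stacks the tracking measurements. The previous error is at least halved, and the new noise has root mean square at most $CD^2\sqrt n/a$. Every test pair $(x_t,x_{t+1})$ can therefore be predicted with mean square error at most

$$\mathsf V=CnD^6/a^2\le Cn^3D^{12}T^{2/n}.$$

**2) Testing.** For $B\in\mathcal A$, let $\Pi_B$ be the covariance under $B$ of a test pair, given all tracking data and all earlier test scalars. It does not depend on the current $h$, and $\|\Pi_A\|\le\mathsf V$.

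The precision matrix of the whole trajectory has norm at most $(1+L)^2$, so $\|\Pi_B^{-1}\|\le(1+L)^2$. By the Markov property, the conditional density of the pair is $e^{-|x_{t+1}-Bx_t|^2/2}$ times a function of $x_t$ and a function of $x_{t+1}$. The lower left block of $\Pi_B^{-1}$ is therefore $-B$. Hence

$$\|\Pi_A-\Pi_B\|\ge\|A-B\|/(1+L)^4 .$$

Suppose $\|A-B\|\ge\epsilon/2$. The Gaussian quadratic form $h^\intercal(\Pi_A-\Pi_B)h$ has second moment at least $2\|\Pi_A-\Pi_B\|^2$. Its fourth moment is at most a constant times its squared second moment. By the Paley–Zygmund inequality and Markov's inequality for $|h|^2$, with probability at least $c$,

$$\frac{|h^\intercal(\Pi_A-\Pi_B)h|}{h^\intercal(\Pi_A+\Pi_B)h}\ge\alpha:=\frac{c\epsilon}{nL^4\mathsf V}.$$

On this event, the two conditional laws of the test scalar have Hellinger affinity at most $(1-\alpha^2)^{1/4}$, whatever their means.

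Factor the likelihood with the tracking data first and the test scalars in time order. The square root of the likelihood ratio of $B$ to $A$ then has mean at most $e^{-c\alpha^2T/K}$. By Markov's inequality and a union bound, the estimator errs by $\epsilon/2$ or more with probability at most $|\mathcal A|e^{-c\alpha^2T/K}$.

For $n\ge8$ we have $\alpha^2T\ge c\epsilon^2\sqrt T/(n^8L^8D^{24})$, and $D\le L^{5n/m}$. This probability is therefore below $0.01$ under the hypothesis on $T$. ∎
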